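# Approximating Concavely Parameterized Problems with Inexact Solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Concavely parameterized optimization problems have $\varepsilon$-approximate solution paths of size $O(1/\sqrt\varepsilon)$, but the algorithms known to find them need a solver whose own error is $O(\varepsilon)$. We ask what happens when the solver has a fixed and much larger error, as for NP-hard problems, and the path may add only $\varepsilon$ to it. The known bounds then degrade to order $1/\varepsilon$ solver calls per parameter. We show that $(C\Delta/\varepsilon)^{d/2}$ calls suffice for $d$ parameters, where $\Delta$ is the scale of the objective and $C$ is an absolute constant. The algorithm needs no dual certificates and preserves every concave guarantee of the solver at that scale. Up to the value of $C$, the bound is optimal on every convex parameter domain. As a consequence, an $\alpha$-approximation algorithm yields a $(1+\varepsilon)\alpha$-approximation for all weightings of $d+1$ objectives with a number of calls that grows like $\varepsilon^{-d/2}$ instead of $\varepsilon^{-d}$.

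## 1 Introduction

**Problem description.** The parameter domain is a convex body $T\subset\mathbb R^d$, that is, a compact convex set with interior points. Solutions come from an arbitrary set $D$, and the objective $f:T\times D\to\mathbb R$ has two properties:

1. $f$ is nonnegative, and
2. each function $f(\cdot,x)$ is continuous and concave.

The optimal value at $t$ is $h(t)=\inf_{x\in D}f(t,x)$.

Solutions can be obtained only from a *solver*. When called at $t\in T$ it answers with some $x\in D$, and we learn the function $f(\cdot,x)$. The answers may be adversarial and may depend on earlier calls. A function $g$ is a *guarantee* if $f(t,x)\le g(t)$ whenever the solver answers $x$ at $t$. A finite set $P\subseteq D$ is a *$(g,\varepsilon)$-path* if

$$\min_{x\in P}f(t,x)\le g(t)+\varepsilon\qquad\text{for all }t\in T.$$

We say that $g$ has *width* at most $\Delta$ if it is an infimum of affine functions $T\to[0,\Delta]$. Such a function is concave. Conversely, a nonnegative, concave, $G$-Lipschitz function $g$ has width at most $\max g+G\operatorname{diam}T$.

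Our question is how many solver calls are needed to find a $(g,\varepsilon)$-path.

**Motivation.** For $d=1$ and $g=h$ these are the $\varepsilon$-paths of Giesen, Laue, Mueller and Swiercy [10]. Their bound $O(1/\sqrt\varepsilon)$ on the path size assumes nothing about $D$, so it also covers subset selection, clustering and rank constrained estimation. For such problems an accurate solver is usually out of reach. One has instead a solver with guarantee $g=\alpha h+\delta$ for some fixed $\alpha\ge1$ and $\delta\ge0$, and would like a path that is almost as good as this guarantee.

The usual counting argument does not survive this change. It rests on the slopes of optimal solutions being monotone in $t$. The slopes of inexact solutions can oscillate, and an answer at one parameter value can be far better at another value than the answer given there.

**Previous work.** The algorithm in [10] needs a step-size certificate, which is obtained from a dual solution. For a solver with certified error $\delta$ and a target error $\delta+\varepsilon$, the proof of [10, Theorem 14] bounds the number of calls by a multiple of

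$$\frac1{\sqrt{\delta+\varepsilon}-\sqrt\delta}\;\ge\;\frac{2\sqrt\delta}{\varepsilon}.$$

For fixed $\delta$ the square root is therefore lost. Later methods for several parameters [3] and for more general losses [19] also rely on small duality gaps.

With an exact solver the task is one of polytope approximation, where the exponent $d/2$ is classical [4, 7]. It is attained by the sandwich algorithm for $d=1$ [24] and by adaptive methods in higher dimension [16]. Existence results with constants that are singly exponential in $d$ are known as well [18]. The Chord algorithm is analyzed in [6] for solvers that are accurate relative to the target error.

Solvers with a fixed approximation factor $\alpha$ have been studied for objectives that are affine in the parameters. Suppose the nonzero objective coefficients differ by a factor of at most $R$. Then the factor $(1+\varepsilon)\alpha$ is reached with $O\big((\varepsilon^{-1}\log(\alpha R/\varepsilon))^d\big)$ calls, by Bazgan et al. [2] for $d=1$ and by Helfrich et al. [13] for any fixed $d$. The adaptive algorithm in [14] takes its worst case bound from the grid of [13]. Recently, Nemesch et al. [20] gave a Benson-type algorithm with polynomially many calls for general polyhedral domains. We know of no earlier bound below $\varepsilon^{-d}$ for a solver with fixed error, even for $d=1$.

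**Contributions.** We show that inexactness does not increase the worst case number of calls.

- A deterministic algorithm finds, with $(C\Delta/\varepsilon)^{d/2}$ calls, one set that is a $(g,\varepsilon)$-path for all guarantees $g$ of width at most $\Delta$ (Theorem 6). There is no logarithmic factor, and $C$ depends on neither $d$ nor $T$.
- The bound is optimal up to the value of $C$ for every domain $T$ (Theorem 7). The classical adaptive rule does not attain it (Observation 8).
- Since our value of $C$ is large, we also give two simpler algorithms with moderate constants. The first is for $d=1$. The second works for all $d$ and loses a factor $O(d^2\log(d/\varepsilon))$.
- For weighted sums of $d+1$ objectives we obtain the factor $(1+\varepsilon)\alpha$ with $(C\log(2\alpha dR)/\sqrt\varepsilon)^d$ calls, and a matching lower bound for large $R$ (Theorems 13 and 14).

## 2 Upper Bound

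We treat every affine function as a candidate guarantee and track the region where the current solutions fail to meet it. This region is convex, and one call near its center removes a fixed fraction of its volume, as in the center of gravity method. Doing this for each candidate separately would be too expensive. We show that calls can be shared, and that fewer calls are needed once the regions have become small.

The sharing argument adapts the overlap property of Macbeath regions [9]. The idea of counting small caps through the volume product comes from polytope approximation [1, 18]. There it is applied to a given convex body, whereas our body changes with every answer.

We write $|K|$ for the volume of $K$, $K^\circ$ for its polar body, and $B$ for the Euclidean unit ball. We use three facts about a convex body $K\subset\mathbb R^d$.

- **(F1)** If the centroid of $K$ is the origin, then $|K\cap(-K)|\ge2^{-d}|K|$ [17].
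- **(F2)** $2^d|K|\le|K-K|\le4^d|K|$, by the Brunn–Minkowski inequality and [23].
- **(F3)** If $K=-K$, then $2^{-d}|B|^2\le|K|\,|K^\circ|\le|B|^2$, by [15] and the Blaschke–Santaló inequality.

Let $0<\varepsilon\le\Delta$, and rescale the objective so that $\Delta=1/2$. Fix a finite set $\mathcal L$ of affine functions $T\to[0,1]$ such that every affine $\ell_0:T\to[0,1/2]$ satisfies

$$\ell_0\le\ell\le\ell_0+\varepsilon/2\quad\text{for some }\ell\in\mathcal L.\tag{1}$$

To construct $\mathcal L$, take an $(\varepsilon/4)$-net of the functions $\ell_0$ in the maximum norm and add $\varepsilon/4$ to each member.

**Definition 1.** *Suppose the solver has answered $x_1,\dots,x_n$ at $t_1,\dots,t_n$. Let*

$$U(t)=\min\{2,f(t,x_1),\dots,f(t,x_n)\}.$$

*A function $\ell\in\mathcal L$ is* alive *if $f(t_i,x_i)\le\ell(t_i)$ for all $i$. Its* cap *and its* height *are*

$$A_\ell=\{t\in T\mid U(t)>\ell(t)\},\qquad H_\ell=\max_{t\in T}\big(U(t)-\ell(t)\big).$$

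*For $0<\eta\le1$ we call $\ell$* $\eta$-open *if it is alive and $\eta<H_\ell\le2\eta$.*

**Observation 2.** *Caps are convex, since $U$ is concave. Further calls can only shrink caps and lower heights. The cap of an alive function contains no point $t_i$, since $U(t_i)\le f(t_i,x_i)\le\ell(t_i)$.*

**Definition 3.** *For an $\eta$-open function $\ell$, let $A'_\ell=\{t\in T\mid U(t)-\ell(t)\ge\eta/2\}$, let $c_\ell$ be the centroid of $A'_\ell$, and let*

$$M_\ell=(A'_\ell-c_\ell)\cap(c_\ell-A'_\ell).$$

*The* core *of $\ell$ is $Q_\ell=c_\ell+\frac1{20}M_\ell\subseteq A_\ell$.*

If $t^*$ maximizes $U-\ell$, then concavity gives $t^*+\frac12(A_\ell-t^*)\subseteq A'_\ell$. Together with (F1) this yields

$$|M_\ell|\ge4^{-d}|A_\ell|\qquad\text{and}\qquad|Q_\ell|\ge80^{-d}|A_\ell|.\tag{2}$$

In the next two lemmas $U$ and $\eta$ are fixed.

**Lemma 4.** *Let $\ell$ and $k$ be $\eta$-open functions, possibly equal, whose cores intersect. Then every convex subset of $A_\ell$ that avoids $c_k$ has volume at most $(1-9^{-d}/2)\,|A_\ell|$.*

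*Proof.* Pick $z\in Q_\ell\cap Q_k$ and let $v=19(c_k-z)$. Both $z+v$ and $z-v$ lie in $c_k+M_k\subseteq A'_k$. Put $m_\ell=U-\ell$ and $m_k=U-k$. Both functions are at most $2\eta$ on $T$, and their difference $a=m_\ell-m_k$ is affine.

From $z\in A'_\ell$ we get $a(z)\ge-\frac32\eta$, and from $z-v\in A'_k$ we get $a(z-v)\le\frac32\eta$. Hence

$$m_\ell(z+v)=m_k(z+v)+2a(z)-a(z-v)\ge\tfrac12\eta-3\eta-\tfrac32\eta=-4\eta.$$

Consider the point $w=2c_k-z=z+\frac2{19}v$. By concavity,

$$m_\ell(w)\ge\tfrac{17}{19}\cdot\tfrac\eta2-\tfrac2{19}\cdot4\eta>0,$$

so $w\in A_\ell$. We also have $z+\frac{19}{20}M_\ell\subseteq c_\ell+M_\ell\subseteq A_\ell$. Taking midpoints with $w$ gives

$$c_k+\tfrac{19}{40}M_\ell\subseteq A_\ell.$$

By (2) this set has volume at least $9^{-d}|A_\ell|$. It is symmetric about $c_k$, and a convex set that avoids $c_k$ contains at most one point of each opposite pair. Such a set therefore misses at least half of this volume. ☐

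**Lemma 5.** *Let $\nu>0$, and let $W$ be the union of the caps of all $\eta$-open functions $\ell$ with $|A_\ell|\le\nu|T|$. Then*

$$|W|\le(256/\eta)^d\,\nu^2\,|T|.$$

*Proof.* Let $Y=(T-T)^\circ$, the set of gradients of linear functions that vary by at most $1$ on $T$. For $y\in\mathbb R^d$, let $S_y$ be the set of all $t\in T$ at which $U(t)-\langle y,t\rangle$ is within $4\eta$ of its maximum over $T$.

Fix one of the functions $\ell$ from the statement. Write $A$ for its cap, $H$ for its height and $y_\ell\in Y$ for its gradient, and let $Z_\ell=\frac\eta2(A-A)^\circ$. We claim that every $y\in y_\ell+Z_\ell$ satisfies

$$y\in4Y,\qquad A\subseteq S_y,\qquad|S_y|\le8^d\nu|T|.\tag{3}$$

Let $t^*$ maximize $U-\ell$, and define $s(t)\ge0$ by $U(t)-\ell(t)=(1-s(t))H$. By concavity,

$$t^*+(t-t^*)/\lambda\in A\qquad\text{for all }t\in T\text{ and }\lambda>\max\{1,s(t)\}.\tag{4}$$

Since $\eta<H$, it follows for $z=y-y_\ell\in Z_\ell$ that

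$$|\langle z,t-t^*\rangle|\le\tfrac H2\max\{1,s(t)\}\qquad\text{for all }t\in T.\tag{5}$$

We have $-1\le U-\ell\le2$, so $H\le2$ and $s(t)H\le3$. The right-hand side of (5) is thus at most $3/2$. This gives $z\in3Y$ and $y\in4Y$.

The function $\phi(t)=(1-s(t))H-\langle z,t-t^*\rangle$ differs from $U(t)-\langle y,t\rangle$ by a constant. By (5) and $\phi(t^*)=H$, its maximum lies in $[H,\frac32H]$. On $A$ we have $s<1$, and so

$$\phi\ge-H/2\ge\max\phi-2H\ge\max\phi-4\eta.$$

This shows $A\subseteq S_y$. If $s(t)\ge8$, then (5) gives $\phi(t)\le-3H<H-4\eta$, so $t\notin S_y$. By (4) we obtain $S_y\subseteq t^*+8(A-t^*)$, which completes the proof of (3).

Next, (F3) and (F2) give

$$|A-A|\,|(A-A)^\circ|\ge2^{-d}|T-T|\,|Y|\ge|T|\,|Y|\qquad\text{and}\qquad|A-A|\le4^d\nu|T|.$$

Therefore $|Z_\ell|\ge(\eta/8)^d|Y|/\nu$.

Finally, let $E\subset\mathbb R^{2d}$ be the union of the sets $A_\ell\times(y_\ell+Z_\ell)$ over all $\ell$ from the statement. For fixed $t\in W$, the section of $E$ contains a translate of some $Z_\ell$. For fixed $y$, the section is either empty, or (3) applies and the section lies in $S_y$. Fubini's theorem yields

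$$|W|\cdot(\eta/8)^d\,|Y|/\nu\;\le\;|E|\;\le\;4^d|Y|\cdot8^d\nu|T|,$$

and the lemma follows. ☐

---

**Algorithm 1** CAPPATH

**Input:** a convex body $T$, a solver, and $0<\varepsilon\le\Delta=1/2$
**Output:** a set of solutions

> **for** all $\eta\in\{1,\frac12,\frac14,\dots\}$ with $\eta>\varepsilon/4$, in decreasing order, **do**
> > **while** some function in $\mathcal L$ is $\eta$-open **do**
> > > $\nu:=$ the least number in $\{1,\frac12,\frac14,\dots\}$ with $|A_\ell|\le\nu|T|$ for all $\eta$-open $\ell$
> > >
> > > $\mathcal F:=$ the set of $\eta$-open $\ell$ with $|A_\ell|>\nu|T|/2$
> > >
> > > $\mathcal K:=$ a maximal subset of $\mathcal F$ with pairwise disjoint cores
> > >
> > > call the solver at all points $c_k$ with $k\in\mathcal K$, then update $U$
>
> **return** the set $P$ of all answers

---

**Theorem 6.** *For every convex body $T\subset\mathbb R^d$, every solver and all $0<\varepsilon\le\Delta$, the algorithm* CAPPATH *makes at most*

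$$64\cdot720^d\,(2048\,\Delta/\varepsilon)^{d/2}\;\le\;(C\Delta/\varepsilon)^{d/2}$$

*calls, where $C$ is an absolute constant. Its output is a $(g,\varepsilon)$-path for every guarantee $g$ of width at most $\Delta$.*

*Proof.* Call one pass of the outer loop a phase. Initially all heights are at most $2$. By induction, all alive functions have height at most $2\eta$ when phase $\eta$ starts, and at most $\eta$ when it ends. In particular, the set of $\eta$-open functions only shrinks during the phase, and $\nu$ never increases.

Fix a phase and put $N=(256/\eta)^{d/2}$. In one iteration of the inner loop, the cores of the functions in $\mathcal K$ are disjoint subsets of the set $W\subseteq T$ from Lemma 5. By (2), each has volume at least $80^{-d}\nu|T|/2$. The iteration therefore makes at most

$$2\cdot80^d\min\{1/\nu,\;N^2\nu\}$$

calls. It makes at least one call, since $\mathcal F$ is not empty.

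By maximality of $\mathcal K$, the core of each $\ell\in\mathcal F$ meets the core of some $k\in\mathcal K$. If $\ell$ is still alive after the iteration, then by Observation 2 its new cap is a convex subset of the old one that avoids $c_k$. By Lemma 4 its volume has been multiplied by at most $1-9^{-d}/2$.

While $\nu$ keeps its value, no function enters $\mathcal F$, and the caps of all members have volume in $(\nu|T|/2,\nu|T|]$. So each value of $\nu$ is used in at most $1+2\ln2\cdot9^d\le2\cdot9^d$ iterations. Splitting the sum at $2^j=N$ shows that

$$\sum_{j\ge0}\min\{2^j,N^22^{-j}\}\le4N.\tag{6}$$

Hence the phase ends after at most $16\cdot720^dN$ calls. The values of $N$ over all phases form a geometric sequence with sum at most $4(1024/\varepsilon)^{d/2}$. Since $\Delta=1/2$, this proves the bound on the number of calls.

Now let $g$ be a guarantee of width at most $1/2$, and let $\ell_0:T\to[0,1/2]$ be affine with $\ell_0\ge g$. The function $\ell$ from (1) is a guarantee too, so it stays alive. The last phase has $\eta\le\varepsilon/2$. Thus at the end

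$$U\le\ell+\varepsilon/2\le\ell_0+\varepsilon<2.$$

The truncation at $2$ is therefore inactive, and $\min_{x\in P}f(\cdot,x)\le\ell_0+\varepsilon$. Taking the infimum over $\ell_0$ finishes the proof. ☐

The proof uses nonnegativity only for the solutions that the solver returns. The set $\mathcal L$ can be chosen of size $(O(\Delta/\varepsilon))^{d+1}$. If $T$ is a polytope and $f$ is affine in $t$, then all cores and the closures of all caps are polytopes. For fixed $d$, the number of arithmetic operations outside the solver is then polynomial in $\Delta/\varepsilon$ and in the number of facets of $T$.

## 3 Lower Bound

The quadratic example from [10] shows that Theorem 6 is tight on an interval. To fit this example into an arbitrary domain we use Milman's ellipsoid theorem, see [22, Chapter 7].

- **(F4)** There is an absolute constant $C_0$ such that every symmetric convex body in $\mathbb R^d$ has an invertible linear image $K$ with $|K|=|B|$ for which both $K$ and $K^\circ$ can be covered by at most $C_0^d$ translates of $B$.

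**Theorem 7.** *There is an absolute constant $c>0$ with the following property. For every convex body $T\subset\mathbb R^d$, every $\Delta>0$ and every $\alpha\ge1$, there are a problem and a solver with guarantee $g=\alpha h$ of width at most $\Delta$ such that every $(g,\varepsilon)$-path consisting of answers of the solver has at least $(c\Delta/\varepsilon)^{d/2}$ elements.*

*Proof.* After a linear change of parameters, $K=T-T$ is as in (F4). Then (F2), (F3) and (F4) give

$$|T|\ge4^{-d}|B|,\qquad|K^\circ|\ge2^{-d}|B|,\qquad|T+K^\circ|\le(2C_0^2)^d|B|.$$

The function $p\mapsto|T\cap(p+K^\circ)|$ vanishes outside $T+K^\circ$ and has integral $|T|\,|K^\circ|$. So one of these intersections has volume at least $(16C_0^2)^{-d}|B|$. Move the origin to a point of that intersection. Then $T\subseteq K$, and the intersection lies in $X=T\cap2K^\circ$.

For $t\in T$ and $x\in X$ we have $|\langle t,x\rangle|\le2$ and $\|x\|^2\le2$. Hence

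$$f(t,x)=\tfrac\Delta5\big(2+\tfrac12\|x\|^2-\langle t,x\rangle\big)$$

takes values in $[0,\Delta]$. Let $D$ consist of $X$ and a second copy of $X$ with objective $f/\alpha$. The solver answers with a best solution from the first copy. Its guarantee $g=\min_{x\in X}f(\cdot,x)=\alpha h$ has width at most $\Delta$.

For $t,x\in X$ we have $f(t,x)-g(t)=\frac\Delta{10}\|x-t\|^2$. The balls of radius $\sqrt{10\varepsilon/\Delta}$ around the elements of a path must therefore cover $X$. Comparing volumes proves the claim. ☐

The classical adaptive rule [8] calls the solver at the endpoints of the interval and then at the breakpoints of the lower envelope of the answers. The algorithm of [20] follows this rule when it is started at an endpoint.

**Observation 8.** *For $\varepsilon<1/8$, the breakpoint rule can need more than $1/(16\varepsilon)$ calls to reach the factor $2(1+\varepsilon)$ with a $2$-approximate solver, for a problem on $[0,1]$ with values in $[1,3]$.*

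*Proof.* Let $D=[0,1]\cup\{p,q\}$, with

$$f(t,x)=2+t-x\ \text{ for }x\in[0,1],\qquad f(t,p)=2+8\varepsilon(1-t),\qquad f(t,q)=1.$$

Then $h=1$. The solver answers $x=t$ for $t<1$ and $p$ for $t=1$, so its value is always $2$.

Let $a$ be the largest point below $1$ called so far. The envelope has a single interior breakpoint, at $a+r$ with value $2+r$, where $r=8\varepsilon(1-a)/(1+8\varepsilon)$. While $a\le1/2$ we have $2\varepsilon<r<8\varepsilon$. So the target is not yet met, and each call advances $a$ by less than $8\varepsilon$. ☐

Concavity of the guarantee cannot be replaced by Lipschitz continuity.

**Observation 9.** *A deterministic algorithm that finds a $(g,\varepsilon)$-path on $[0,1]^d$ for every $1$-Lipschitz guarantee $g$ needs at least $(4\varepsilon)^{-d}$ calls.*

*Proof.* Take two solutions with constant values $0$ and $2\varepsilon$, and always answer with the second. After fewer than $(4\varepsilon)^{-d}$ calls, some $t^*$ has $\ell_\infty$-distance at least $2\varepsilon$ from all of them. The answers are then consistent with the guarantee $g(t)=\|t-t^*\|_\infty$, and they exceed it by $2\varepsilon$ at $t^*$. ☐

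## 4 Simpler Algorithms

In this section each answer $x_i$ at $t_i$ comes with a bounded supergradient $s_i$ of $f(\cdot,x_i)$ at $t_i$. For a regularized objective $r(x)+t\cdot l(x)$ this is just $l(x_i)$. Nonnegativity of $f$ is not needed here.

**Observation 10.** *Let $L$ be concave with $L(t_i)\ge f(t_i,x_i)$, and let $y$ be a supergradient of $L$ at $t$. Then*

$$f(t,x_i)\le L(t_i)+\langle s_i,t-t_i\rangle\le L(t)+\langle s_i-y,\,t-t_i\rangle.$$

### 4.1 One parameter

The next algorithm is a sandwich algorithm with interval bisection, compare [24]. Its two envelopes are formed from all answers, and not only from those at the ends of an interval. This takes the place of the missing monotonicity of the slopes.

---

**Algorithm 2** BISECTPATH

**Input:** an interval $[a,b]$, a solver, and $\varepsilon>0$
**Output:** a set of solutions

> call the solver at $a$ and at $b$
>
> **for** $j=0,1,2,\dots$ **do**
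> > $U:=\min_if(\cdot,x_i)$
> >
> > $L:=$ the least concave function with $L(t_i)\ge f(t_i,x_i)$ for all $i$
> >
> > divide $[a,b]$ into $2^j$ equal intervals, and mark those on which $\max(U-L)>\varepsilon$
> >
> > **if** no interval is marked **then return** the set of all answers
> >
> > call the solver at the midpoints of the marked intervals

---

**Theorem 11.** *If all $s_i$ lie in an interval of length $S$, then* BISECTPATH *makes at most $2+4\sqrt{S(b-a)/\varepsilon}$ calls. Its output is a $(g,\varepsilon)$-path for every concave guarantee $g$.*

*Proof.* Every concave guarantee satisfies $g\ge L$, which proves the second claim.

The difference $U-L$ only decreases from round to round, so the parent of a marked interval was marked. By induction, the solver has been called at both ends of every marked interval.

Consider round $j$, and let $\lambda=2^{-j}(b-a)$. In each marked interval pick $t$ with $U(t)-L(t)>\varepsilon$. Since $U\le L$ at all called points, $t$ is interior to the interval. Let $y$ be a supergradient of $L$ at $t$. By Observation 10,

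$$(s_i-y)(t-t_i)>\varepsilon\qquad\text{for all calls }i\text{ made so far.}$$

Thus the slope $s$ reported at the left end of the interval exceeds $y+\varepsilon/\lambda$, and every slope reported to the right of $t$ is smaller than $y$.

It follows that the ranges $[y,s]$ of different marked intervals are disjoint and lie in the given interval of length $S$. Each is longer than $\varepsilon/\lambda$, so at most $\min\{2^j,S\lambda/\varepsilon\}$ intervals are marked. Now apply (6) with $N^2=S(b-a)/\varepsilon$. ☐

### 4.2 Several parameters

Here we combine the net construction behind [4, 7] with accuracy certificates for the ellipsoid method [21]. Approximation algorithms have been used to generate cutting planes before, for instance in [5, 12].

Assume that $d^{-1}B\subseteq T\subseteq B$, that $\|s_i\|\le1$ for all answers, and that $\varepsilon\le1$. Let $\Gamma$ be the set of points in $3B$ of a cubic grid with spacing $2\sqrt{\varepsilon/d}$. Every point of $2B$ is within $\sqrt\varepsilon$ of $\Gamma$. The grid cubes centered at $\Gamma$ lie in $4B$, and $|B|\le(2\pi e/d)^{d/2}$, so $\Gamma$ has at most $(69/\varepsilon)^{d/2}$ points.

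For each $q\in\Gamma$ run $n=\lceil2d(d+1)\ln(20d/\varepsilon)\rceil$ steps of the ellipsoid method, starting from $B$. If the current center is outside $T$, cut with a halfspace that contains $T$. Otherwise call the solver at the center $t_i$, put

$$e_i=s_i-t_i-q,$$

and keep the halfspace $\langle e_i,t-t_i\rangle\ge0$. Stop the run early if $e_i=0$. Apart from the solver and the separation from $T$, a step costs $O(d^2)$ operations.

**Theorem 12.** *This procedure makes at most $n\,(69/\varepsilon)^{d/2}$ calls. Its answers form a $(g,\varepsilon)$-path for every concave $1$-Lipschitz guarantee $g$.*

*Proof.* Fix $t\in T$ and a supergradient $y$ of $g$ at $t$ with $\|y\|\le1$. Choose $q\in\Gamma$ with $\|q-(y-t)\|\le\sqrt\varepsilon$.

We claim that the run for $q$ contains a call with $\langle e_i,t-t_i\rangle\le\varepsilon/2$. Otherwise the run takes all $n$ steps, and since $\|e_i\|\le5$ the set $t+\frac\varepsilon{20}(T-t)$ survives every cut. Its volume is at least $(\varepsilon/(20d))^d|B|$. But the last ellipsoid has volume less than $e^{-n/(2d+2)}|B|\le(\varepsilon/(20d))^d|B|$, a contradiction.

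For this call write $s_i-y=e_i-(t-t_i)+(q-y+t)$. Observation 10 gives

$$f(t,x_i)-g(t)\le\tfrac\varepsilon2-\|t-t_i\|^2+\sqrt\varepsilon\,\|t-t_i\|\le\tfrac34\varepsilon.\qquad☐$$

## 5 Applications

### 5.1 Regularization paths without duality

Let $f(t,x)=r(x)+t\cdot l(x)$ on $[a,b]\subset[0,\infty)$, where $l\ge0$ and a minimizer $x_0$ of $r$ is known. An answer with $l(x)>l(x_0)$ is nowhere better than $x_0$, so we replace it by $x_0$. Then Theorem 11 applies with $S=l(x_0)$.

For a support vector machine on $m$ points with the summed hinge loss, $l(x_0)=m$. Any primal solver with error $\delta$ therefore yields a $(\delta+\varepsilon)$-path after at most $2+4\sqrt{m(b-a)/\varepsilon}$ calls. This holds for every kernel and every $\delta$, and $\delta$ need not be known. The same bound holds under a sparsity constraint on the weight vector, where strong duality can fail.

The guarantee need not be a function of $h$. Consider maximizing $F(X)-t\,c(X)$ over sets of at most $k$ elements, where $F$ is nonnegative, monotone and submodular, and $c$ is a nonnegative additive cost. For $f(t,X)=t\,c(X)-F(X)$, the distorted greedy algorithm [11] has the guarantee

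$$g(t)=\min_X\big(t\,c(X)-(1-1/e)F(X)\big),$$

with the minimum over the same sets. This function is concave. Theorem 11 thus preserves it on all of $[a,b]$, with $S$ equal to the largest cost of a feasible set.

### 5.2 Weighted sums of several objectives

Let $F:D\to(\{0\}\cup[1,R])^{d+1}$ be a vector of objectives. Up to scaling, this is the assumption made in [13, 14]. For $w\in\mathbb R^{d+1}_{\ge0}$ let $\operatorname{opt}(w)$ be the minimum or the maximum of $\langle w,F(x)\rangle$, which we assume is attained. An $\alpha$-approximate solver returns a solution of value at most $\alpha\operatorname{opt}(w)$ for minimization, and at least $\operatorname{opt}(w)/\alpha$ for maximization.

**Theorem 13.** *There is an absolute constant $C$ such that, for $0<\varepsilon\le1$, at most $(C\log(2\alpha dR)/\sqrt\varepsilon)^d$ calls of an $\alpha$-approximate solver suffice to find a set that contains, for every $w\ge0$,*

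- *a solution of value at most $(1+\varepsilon)\alpha\operatorname{opt}(w)$ in the case of minimization, and*
- *a solution of value at least $(1-\varepsilon)\operatorname{opt}(w)/\alpha$ in the case of maximization.*

*Proof.* Let $\tau=1/(3\alpha)$ and $J=\lceil\log_2(dR/\tau)\rceil$. Cut $[0,1]$ at $2^{-1},\dots,2^{-J}$. This divides the set $\{w\ge0\mid\max_iw_i=1\}$ into $(d+1)(J+1)^d$ boxes of dimension $d$. If $T$ is such a box and $\bar w$ is its largest corner, then

$$\langle w,F(x)\rangle\le\langle\bar w,F(x)\rangle\le2\langle w,F(x)\rangle+\tau\qquad\text{for all }w\in T,\ x\in D.\tag{7}$$

For each box we call the solver at $\bar w$ and obtain a solution $\bar x$ of value $u$. If $u>0$, we run CAPPATH on the box with $\Delta=3u$ and accuracy $\varepsilon u/3$, for the function $f$ specified below. We also call the solver at all nonzero $0/1$ vectors. By Theorem 6 the total number of calls is as claimed. It remains to check each $w\ne0$.

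*(i) Minimization.* We use $f(w,x)=\langle w,F(x)\rangle$. If $\operatorname{opt}(w)=0$, the answer at the indicator vector of the support of $w$ is optimal.

Otherwise let $\theta=3\alpha\operatorname{opt}(w)$ and replace each $w_i$ by $\min\{w_i,\theta\}$. A solution whose new value is below $\theta$ has $F_i(x)=0$ in every changed coordinate, so its old and new values agree. Hence the optimum is unchanged, and it suffices to treat the new weight vector. After rescaling, we may thus assume that $w$ lies in a box $T$ and that $\operatorname{opt}(w)\ge\tau$.

Let $x^*$ be optimal at $w$. The linear function $\ell=\alpha\langle\cdot,F(x^*)\rangle$ is a guarantee, and (7) gives $u\le\ell(\bar w)\le3\ell(w)$. If $u\le\ell(w)$, then $\bar x$ is good enough. Otherwise $0\le\ell\le3u$ on $T$, and Theorem 6 provides a solution of value at most $\ell(w)+\varepsilon u/3\le(1+\varepsilon)\ell(w)$.

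*(ii) Maximization.* We use $f(w,x)=3u-\langle w,F(x)\rangle$. If an answer has $\langle\bar w,F(x)\rangle>3u$, we keep it and abort the run on this box. Until then $f$ is nonnegative for all answers, so the bound on the number of calls remains valid.

Objectives that vanish on all of $D$ can be given weight zero without changing any value. If no positive weight remains, every solution is optimal. Otherwise, after rescaling, $w$ lies in a box $T$ and $\operatorname{opt}(w)\ge1$.

Let $x^*$ be optimal at $w$ and put $\ell=\langle\cdot,F(x^*)\rangle/\alpha$. Then $\ell(w)\ge\tau$, and $0\le\ell\le u$ on $T$. By (7), every $x$ with $\langle\bar w,F(x)\rangle\ge3\ell(w)$ has value at least $\ell(w)$ at $w$. This settles aborted runs and the case $u\ge3\ell(w)$. In the remaining case we apply Theorem 6 to the guarantee $3u-\ell$. It provides a solution of value at least $\ell(w)-\varepsilon u/3\ge(1-\varepsilon)\ell(w)$. ☐

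By [14, Proposition 2.9], the sets in Theorem 13 are convex approximation sets of the multiobjective problem.

The theorem also covers nonnegative affine objectives on a polytope, where coefficients may be negative, as in [20]. Triangulate the polytope. In barycentric coordinates, the objective on each simplex is a weighted sum of its values at the $d+1$ vertices. The number of calls is multiplied by the number of simplices, and $R$ bounds the ratio of the nonzero values at the vertices.

**Theorem 14.** *There is an absolute constant $c>0$ such that, for $R>\alpha\ge1$ and $0<\varepsilon\le1$, the minimization task in Theorem 13 needs at least $(c\log(R/\alpha)/\sqrt\varepsilon)^d$ calls in the worst case. In particular, the bound in Theorem 13 is optimal up to the value of $C$ when $R\ge(2\alpha d)^2$.*

*Proof.* Let $\mu=\frac12\ln(R/\alpha)$ and $Z=\{z\in[-\mu,\mu]^{d+1}\mid\sum_iz_i=0\}$. For each $z\in Z$ introduce a hidden solution with $F_i=e^{\mu+z_i}$ and a visible solution with $F_i=\alpha e^{\mu+z_i}$. All these values lie in $[1,R]$. The solver answers with a best visible solution, so it is $\alpha$-approximate.

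For $\zeta\in Z$ consider the weights $w_i=e^{-\zeta_i}$. The inequality of arithmetic and geometric means gives $\operatorname{opt}(w)=(d+1)e^\mu$. Put $\psi(r)=e^r-1-r$. The visible solution $z$ meets the target at $w$ exactly if

$$\sum_i\psi(z_i-\zeta_i)\le(d+1)\varepsilon.$$

We measure subsets of $Z$ by the volume of their projection onto the first $d$ coordinates. Since $\psi(r)\ge\min\{r^2,|r|\}/3$, the points $\zeta$ served by one answer have measure at most

$$e^{d+1}\Big(\int_{\mathbb R}e^{-\psi(r)/\varepsilon}\,dr\Big)^d\le e^{d+1}\big(\sqrt{3\pi\varepsilon}+6\varepsilon\big)^d\le e^{d+1}(10\sqrt\varepsilon)^d.$$

A sum of $d$ independent uniform variables on $[-\mu,\mu]$ has a symmetric unimodal density on $[-d\mu,d\mu]$. It therefore lies in $[-\mu,\mu]$ with probability at least $1/d$, and $Z$ has measure at least $(2\mu)^d/d$. Dividing the two measures proves the theorem. ☐
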